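# A Short Proof of the Limit Theorems for Random Multidimensional Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the axial Multidimensional Assignment Problem (MAP) with $d\ge3$ dimensions, $n\ge2$ elements in each dimension, and independent identically distributed costs. Grundel, Oliveira and Pardalos stated that, as $n$ or $d$ grows, the mean optimal cost tends to zero for exponential or uniform $[0,1]$ costs, and to negative infinity for standard normal costs. We give a short, self-contained proof. The exponential case follows by summing one elementary inequality, and the other cases take a few lines each. For exponential costs of mean one, the same inequality gives the upper bound $5^dn^{2-d}$. For fixed $d$, this recovers the sharp order found by Frankston, Kahn, Narayanan and Park.

**Keywords:** Multidimensional Assignment, Random Costs, Asymptotic Results.

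## 1 Introduction

The MAP asks for the cheapest way to group the elements of $d$ sets into tuples, each containing one element of every set. We take all the sets to have size $n$ and write $[n]=\{1,\dots,n\}$. If the tuple $v\in[n]^d$ has cost $c(v)$, the problem is

$$
\begin{aligned}
\min\quad&\sum_{v\in[n]^d}c(v)\,x_v\\
\text{s.t.}\quad&\sum_{v:\,v_i=j}x_v=1&&\text{for all } i\in[d],\ j\in[n],\\
&x_v\in\{0,1\}&&\text{for all } v\in[n]^d.
\end{aligned}
$$

A *$k$-assignment* is a set $M$ of $k$ tuples, no two of which agree in any coordinate. Its cost is $c(M)=\sum_{v\in M}c(v)$. The feasible solutions of the MAP are the $n$-assignments. When the costs are random, $\bar z^*$ denotes the expected optimal value.

### 1.1 Applications

The case $d=2$ is the linear assignment problem. Further dimensions can represent times or locations in scheduling [1], or the reports of different sensors in target tracking. See [2] for an account of these applications.

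### 1.2 Objectives

Our aim is a simple proof of the following theorem. It contains the main results of Grundel, Oliveira and Pardalos [2, Theorems 2.4–2.6, 3.1 and 3.2], which address two conjectures from [3].

**Theorem 1.1** *Let $n\ge2$ and $d\ge3$, and let the $n^d$ costs be independent with a fixed common distribution. The following hold as $n\to\infty$ or $d\to\infty$, whether or not the other parameter is fixed.*

*(a) If the costs are exponential with mean $\lambda>0$, or uniform in $[0,1]$, then $\bar z^*\to0$.*

*(b) If the costs are uniform in $[a,b]$, then $\bar z^*-na\to0$.*

*(c) If the costs are standard normal, then $\bar z^*\to-\infty$.*

The restrictions on $n$ and $d$ are implicit in [2]. For $n=1$ there is only one cost, and for $d=2$ the mean optimum with exponential costs of mean one tends to $\pi^2/6$ [4].

The argument in [2] keeps the $\alpha$ cheapest tuples for each value of the first coordinate. The number $\alpha$ is chosen so that the expected number of feasible solutions among these tuples is at least one. This does not ensure that they contain a solution. Indeed, for fixed $d$ and large $n$ we have $\alpha=\lceil e^{d-1}\rceil$, and the probability that the kept tuples all miss a given value of the second coordinate tends to $e^{-\alpha}>0$. We use no result of [2].

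The difficult case is (a) with $n\to\infty$. The greedy algorithm does not settle it, because its last tuple is forced and has constant mean cost. Frieze and Sorkin [5, Remark 2] stop the greedy algorithm early and bound the cost of the remainder by a theorem on perfect matchings in random hypergraphs, from [6] or [7]. That deduction is short, but the cited theorem carries the difficulty. For $d=3$ they also give a longer direct construction, by augmenting trees, of cost $n^{-1+o(1)}$ with high probability. Frankston, Kahn, Narayanan and Park [8, Corollary 1.8] proved $\bar z^*=\Theta(n^{2-d})$ for fixed $d$ and exponential costs, as a consequence of their general theorem on spread hypergraphs.

Our proof needs no matching theorem, second moment estimate or concentration inequality, and one bound covers both limits. It writes each cost as the minimum of two independent costs, a device due to Walkup [9]. Federico and Larsson Danielsson used this device to complete a cheap partial solution, and optimized the split as we do; see [10, Section 2.4 and Lemma 4.1], the closest earlier argument that we know. Comparing optimal assignments after deleting a row or column is also familiar in two dimensions [4, 11].

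The step that we have not found elsewhere is to use the first costs to prepare *many* partial solutions, with equal mean cost and disjoint sets of completions. The second costs then choose among all these completions at once. In this way even the last tuple is selected from many candidates.

Section 2 treats exponential and uniform costs, Section 3 treats normal costs, and Section 4 concludes.

## 2 Mean Optimal Costs for Exponential and Uniform Distributions

An array of *shape* $s=(s_1,\dots,s_d)$ has one cost for each tuple in $[s_1]\times\dots\times[s_d]$. For $0\le k\le\min_i s_i$, let $f_k(s)$ be the expected minimum cost of a $k$-assignment when the costs are independent exponentials of mean one. Thus $f_0=0$.

We use the fact that the minimum of independent exponential variables is exponential, with rate equal to the sum of their rates.

**Proposition 2.1** *Let $1\le k\le\min_i s_i$ and $I\subseteq[d]$. Obtain $s'$ from $s$ by subtracting one from $s_i$ for each $i\in I$. Then*

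$$
\sqrt{f_k(s)}\le\sqrt{f_{k-1}(s')}+\frac1{\sqrt N},
\qquad\text{where}\quad
N=\prod_{i\in I}s_i\prod_{i\notin I}(s_i-k+1).
\tag{1}
$$

**Proof:** Let $g$ and $h$ be independent arrays of shape $s$, each with independent exponential entries of mean one. For $0<w<1$, the array

$$
c(v)=\min\left\{\frac{g(v)}{1-w},\ \frac{h(v)}{w}\right\}
$$

again has independent exponential entries of mean one.

For each $y\in\prod_{i\in I}[s_i]$, the tuples $v$ with $v_i\ne y_i$ for all $i\in I$ form a subarray of shape $s'$. Let $M_y$ be its cheapest $(k-1)$-assignment under $g$, so that $E[g(M_y)]=f_{k-1}(s')$.

Call $v$ a *candidate for $y$* if $v_i=y_i$ for all $i\in I$, and $v_i$ is one of the $s_i-k+1$ values unused by $M_y$ in coordinate $i$ for all $i\notin I$. Adding such a tuple to $M_y$ gives a $k$-assignment. Every $y$ has the same number of candidates, and a candidate determines its $y$. Hence there are exactly $N$ candidates in all.

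Let $v^*$ be the cheapest of these $N$ tuples under $h$, and let it be a candidate for $y^*$. The set of candidates depends only on $g$. Conditionally on $g$, therefore, $h(v^*)$ has mean $1/N$, and $y^*$ is uniformly distributed by symmetry. In particular $y^*$ is independent of $g$, so $E[g(M_{y^*})]=f_{k-1}(s')$. It follows that

$$
f_k(s)\le E\big[c(M_{y^*})+c(v^*)\big]\le\frac{f_{k-1}(s')}{1-w}+\frac1{wN}.
$$

For $A\ge0$ and $B>0$, the expression $A^2/(1-w)+B^2/w$ tends to $(A+B)^2$ as $w\to B/(A+B)$. Taking $A^2=f_{k-1}(s')$ and $B^2=1/N$ gives (1). □

Write $H_n=1+\frac12+\dots+\frac1n\le1+\ln n$.

**Theorem 2.2** *Let $n\ge2$, $d\ge3$ and $r=\lfloor(d-1)/2\rfloor$. If the costs are independent exponentials with mean $\lambda$, then*

$$
0\le\bar z^*\le\frac{4\lambda H_n^2}{n^r}.
\tag{2}
$$

*In particular, $\bar z^*\to0$ as $n\to\infty$ or $d\to\infty$.*

**Proof:** By scaling we may take $\lambda=1$. Start from the shape $(n,\dots,n)$ and apply (1) with $I=[r]$ for $k=n,n-1,\dots,1$. At step $k$ the first $r$ sides have length $k$ and the others have length $n$.

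Put $\ell=n+1-k$. Since $d-r\ge r+1$ and $k\ell\ge n\ge k$, the number of candidates at this step is

$$
N=k^r\ell^{\,d-r}\ge\frac{(k\ell)^{r+1}}{k}\ge n^{r-2}(k\ell)^2.
$$

Summing the steps and using $\frac1{k\ell}=\frac1{n+1}\left(\frac1k+\frac1\ell\right)$, we get

$$
\sqrt{\bar z^*}\le n^{1-r/2}\sum_{k=1}^n\frac1{k(n+1-k)}
=n^{1-r/2}\,\frac{2H_n}{n+1}\le\frac{2H_n}{n^{r/2}}.
$$

This is (2). Finally, $H_n^2/n^r\le(H_n^2/n)\,2^{1-r}$. Both factors are bounded. The first tends to zero as $n\to\infty$, and the second as $d\to\infty$. □

**Theorem 2.3** *Let $n\ge2$, $d\ge3$ and $r=\lfloor(d-1)/2\rfloor$. If the costs are independent and uniform in $[a,b]$, then*

$$
0\le\bar z^*-na\le\frac{4(b-a)H_n^2}{n^r}.
$$

*In particular, $\bar z^*-na\to0$ as $n\to\infty$ or $d\to\infty$.*

**Proof:** Realize the costs as $a+(b-a)(1-e^{-c(v)})$, where the $c(v)$ are independent exponentials of mean one. Each cost lies between $a$ and $a+(b-a)c(v)$. Every feasible solution has $n$ tuples, so the claim follows from (2). □

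This proves parts (a) and (b) of Theorem 1.1. The next result is not needed for that theorem. It shows that letting $I$ vary with $k$ gives the sharp order of [8], with an explicit constant.

**Theorem 2.4** *Let $n,d\ge2$. If the costs are independent exponentials of mean one, then*

$$
n^{2-d}\le\bar z^*\le5^d\,n^{2-d}.
$$

**Proof:** The cheapest tuple with a given first coordinate has mean cost $n^{1-d}$. Summing over the $n$ values of that coordinate gives the lower bound.

For the upper bound, fix $(t_1,\dots,t_d)\in[n]^d$. For $k=n,\dots,1$, apply (1) with $s_i=\max(k,t_i)$ and $I=\{i:t_i<k\}$. The first shape is $(n,\dots,n)$, and $s_i'=\max(k-1,t_i)$, so the inequalities telescope to

$$
\sqrt{\bar z^*}\le\sum_{k=1}^n\prod_{i=1}^dq_k(t_i)^{-1/2},
\qquad\text{where}\quad
q_k(t)=\begin{cases}k&\text{if }t<k,\\ t-k+1&\text{if }t\ge k.\end{cases}
\tag{3}
$$

For each $k$,

$$
\sum_{t=1}^nq_k(t)^{-1/2}
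=\frac{k-1}{\sqrt k}+\sum_{j=1}^{n-k+1}\frac1{\sqrt j}
\le\sqrt{k-1}+2\sqrt{n-k+1}\le\sqrt{5n},
$$

where the last step is the Cauchy–Schwarz inequality. Averaging (3) over all $(t_1,\dots,t_d)\in[n]^d$ gives $\sqrt{\bar z^*}\le n\,(5/n)^{d/2}$. □

## 3 Mean Optimal Costs for the Normal Distribution

For normal costs it is enough to choose a single tuple well. The following theorem gives part (c) and completes the proof of Theorem 1.1.

**Theorem 3.1** *Let $n,d\ge2$. If the costs are independent standard normal variables, then $\bar z^*\to-\infty$ as $n\to\infty$ or $d\to\infty$.*

**Proof:** Let $v$ be the cheapest of the $K=n^{d-1}$ tuples with first coordinate $1$. The tuples $v+j(1,\dots,1)$ for $0\le j<n$, taken modulo $n$, form a feasible solution. The costs of tuples whose first coordinate is not $1$ are independent of $v$, so each term with $j\ge1$ has mean cost zero. Hence

$$
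\bar z^*\le E[\min(X_1,\dots,X_K)],
$$

where $X_1,X_2,\dots$ are independent standard normal variables. If $n\to\infty$ or $d\to\infty$, then $K\to\infty$. The minimum is at most the integrable variable $X_1$, and it decreases almost surely to $-\infty$ as $K$ grows. By monotone convergence, its mean tends to $-\infty$. □

## 4 Conclusion

All the limits stated in [2] follow from inequality (1) and the one-tuple argument of Section 3. For exponential costs and fixed $d\ge3$, inequality (1) also gives the correct order $n^{2-d}$. It does not determine the leading constant. Nor does it give an efficient algorithm, since it uses optimal solutions of many subproblems.
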